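# What the stable tail dependence function certifies: sharp error bounds for generated extremes in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

Generative models of multivariate extremes are often analysed or trained through their error on the stable tail dependence function (stdf). We determine what an stdf error $\varepsilon$ guarantees, in the worst case, about the generated extremes and the risks computed from them. In dimension $d\ge3$, the Wasserstein error on the angular distribution has exact order $(\varepsilon\log(1/\varepsilon))^{1/d}$. We then consider non-negative risks with a common Pareto tail of exponent $\alpha>1$, and the error on the asymptotic Value-at-Risk per unit of gross exposure. For long-only portfolios it has exact order $\varepsilon^{1/\alpha}$ in every dimension $d\geq 2$. Once short positions are allowed, it has exact order $\varepsilon^{1/(d+\alpha-2)}/\min\{d,\log(1/\varepsilon)\}$. The constants do not depend on $d$. Finally, for a continuous 1-homogeneous loss of a fixed number of long-only aggregates, a power rate holds uniformly in $d$ if and only if the $\alpha$-th power of the loss is locally Hölder continuous and extends holomorphically to a product of sectors, with an extension bounded on bounded sets.

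**Keywords:** Generative modeling, extremes, stable tail dependence function, Value-at-Risk, stability

**MSC2020:** 60G70, 62G32, 68T07, 91G70, 41A25

## 1 Introduction

**Statement of the problem.** Extreme scenarios are generated in order to be fed into a loss function: the total claim of an insurer, the value of a hedged position, or the worst result among several business lines. The accuracy of the generator, however, is usually expressed through the stable tail dependence function (stdf), which only records how often *at least one* component exceeds its threshold. For instance, Girard, Gobet and Pachebat [GGP24] show that a network with $N$ independent heavy-tailed inputs can approximate any $d$-variate stdf with error $O(N^{-1/(d-1)})$. Their motivation is stress testing, and their experiments compare angular distributions.

The exact stdf determines the angular distribution, and hence the tail of every homogeneous loss. An approximate stdf may say much less. Informally, our question is:

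$$\text{stdf error}\le\varepsilon\qquad\Longrightarrow\qquad\text{error on the risk}\le\ ?$$

Applications involve many components, so the answer must be explicit in $d$ as well as in $\varepsilon$.

**State of the art.** The stdf, or equivalently the Pickands function, is the object fitted in [EKS12, HEN+22] and approximated in [GGP24]. Its estimation error is controlled in [GSC15, BCEV26]. Other generative methods learn the angular distribution directly [LNF23, LRS25, GD26] or target prescribed risk measures [CCXZ22]. The expression of portfolio tails through the spectral measure is classical [BFG06, MR10].

In fixed dimension, convergence of stdfs is equivalent to weak convergence of spectral measures, see [Mol08]. Quantitative bounds are available in the forward direction, from the spectral measure to the stdf or to the max-stable law [GGP24, Has25]. We are not aware of sharp bounds in the inverse direction.

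The closest inverse results come from other fields. For probability measures on a cube, an error $\varepsilon$ on boxes gives an error of order $\varepsilon^{1/d}$ on Lipschitz functions [Pro88], and on convex sets when one measure is uniform [NW75]. Stability with a dimension-dependent exponent also holds for the generating measure of a zonoid [BL88]. Linial and Nisan [LN90] use polynomial duality and parity distributions to study what partial information on intersections says about a union. We borrow these ideas. We also use the Koksma–Hlawka integration by parts [Hla61], the Mellin inversion of the Laplace transform [ES08], and Bernstein's method for deducing analyticity from fast approximation [DL93].

**Our contributions.** We give three worst-case answers.

First, the stdf is a very weak certificate for the whole angular distribution. For $d\ge3$ the modulus is $(\varepsilon\log(1/\varepsilon))^{1/d}$, and the logarithm cannot be removed (Theorem 2.3).

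Second, for non-negative risks with a common tail exponent $\alpha>1$, this curse of dimensionality disappears after aggregation. Every continuous 1-homogeneous function of a fixed number of weighted sums is controlled uniformly in $d$. We characterize those that are controlled at a power rate (Theorem 2.5). The criterion is analyticity in a sector. Monotonicity and convexity are not enough.

Third, in the same setting, we find the modulus of the asymptotic Value-at-Risk of linear portfolios for all $d$ and $\varepsilon$ at once, up to constants depending only on $\alpha$ (Theorem 2.6). A precision $\eta$ requires an stdf error of order $\eta^\alpha$ for long-only portfolios. For hedged portfolios in high dimension, it requires an stdf error exponentially small in $1/\eta$.

**Organization of the paper.** Section 2 introduces the framework and states the results. Section 3 illustrates them on explicit examples, and Section 4 concludes. Classical tools are collected in Appendix A, and the proofs are in Appendix B.

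**Notations.**

- $[n]=\{1,\dots,n\}$, $s_+=\max(s,0)$, $\mathbf 1=(1,\dots,1)$, and $(e_j)$ is the canonical basis.
- Operations and inequalities on vectors are componentwise. Thus $y\not\le u$ means that $y_i>u_i$ for some $i$. The scalar product is $x\cdot y$.
- $\mu(f)=\int f\,\mathrm d\mu$.
- $F$ is $\beta$-homogeneous if $F(tz)=t^\beta F(z)$ for all $t>0$.
- $\Sigma_\delta=\{z\in\mathbb C\setminus\{0\}:|\arg z|<\delta\}$.
- $A\asymp B$ means $cB\le A\le CB$. The positive constants $c,C$ may change from line to line. They never depend on $d$, on $\varepsilon$, on the stdfs or on the portfolio weights.

## 2 From tail dependence to tail risk: Theory

Sections 2.1 and 2.2 define the quantities to be compared. Section 2.3 relates them to generative networks, and Section 2.4 contains our results.

### 2.1 Extreme-value theory

The stdfs in dimension $d$ are the D-norms $\ell(x)=\mathbb E[\max_i x_i\Gamma_i]$, $x\in[0,\infty)^d$, where $\Gamma\ge0$ and $\mathbb E[\Gamma]=\mathbf 1$ [Fal19]. Equivalently, for any fixed $\alpha>0$, they are the functions

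$$\ell(x)=\int\max_{i\in[d]}(x_iy_i^\alpha)\,H(\mathrm dy),\qquad\text{with }\int y_i^\alpha\,H(\mathrm dy)=1\text{ for all }i\in[d],\tag{2.1}$$

where $H$ is a finite measure on $[0,\infty)^d$. We say that $H$ *represents* $\ell$.

Let $X\ge0$ have stdf $\ell$ and continuous margins with $\mathbb P(X_i>t)\sim t^{-\alpha}$. A *loss* is a continuous, non-negative, 1-homogeneous function $L$ on an orthant. By [FF21, Theorem 4.4], applied to $X^\alpha$,

$$\lim_{t\to\infty}t^\alpha\,\mathbb P(L(X)>t)=\int L^\alpha\,\mathrm dH .$$

In particular, the right-hand side does not depend on the choice of $H$.

**Definition 2.1.** The *asymptotic Value-at-Risk* of $L$ is $\rho_\ell(L)=(\int L^\alpha\mathrm dH)^{1/\alpha}$. For a portfolio $w\in\mathbb R^d$, we write $\rho_\ell(w)$ when $L(y)=(w\cdot y)_+$.

The quantile of $L(X)$ at level $1-u$ is $(\rho_\ell(L)+o(1))u^{-1/\alpha}$ as $u\to0$. For $\alpha\ge1$, Minkowski's inequality gives $|\rho_\ell(w)-\rho_\ell(w')|\le\|w-w'\|_1$. Hence $\rho_\ell(w)$ is at most the gross exposure $\|w\|_1$.

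### 2.2 Measuring errors in extremes

Two stdfs can be compared through

$$\Delta_\infty(\ell,\ell')=\sup_{x\ne0}\frac{|\ell(x)-\ell'(x)|}{\|x\|_\infty},\qquad\Delta_1(\ell,\ell')=\sup_{x\ne0}\frac{|\ell(x)-\ell'(x)|}{\|x\|_1}.$$

The first is the criterion of [GGP24]. The second is the uniform distance between Pickands functions. The relative error $\sup_x|\ell'(x)/\ell(x)-1|$ lies between them. Below, **$\Delta$ denotes any one of these three criteria**. The choice does not matter, because our upper bounds only use $\Delta_1\le\varepsilon$, while our lower bounds are built with $\Delta_\infty\le\varepsilon$.

**Definition 2.2.** Let $H$ represent $\ell$ with $\alpha=1$, and let $\theta=\ell(\mathbf 1)$. The *angular distribution* is the probability measure

$$\Pi_\ell(f)=\frac1\theta\int\|y\|_\infty\,f(y/\|y\|_\infty)\,H(\mathrm dy).$$

On the unit Fréchet scale, $\Pi_\ell$ is the limiting law of $X/\|X\|_\infty$ given that $\|X\|_\infty$ is large. We denote by $\mathcal W$ the 1-Wasserstein distance for the sup-norm. It is at most 1 on angular distributions.

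### 2.3 Generative models

Let $Z$ have $N$ independent Pareto components with exponent $\alpha$. Let $A$ be a non-negative $d\times N$ matrix with $\sum_jA_{ij}^\alpha=1$ for all $i$. The stdf of the one-layer generator $AZ$ is represented by the sum of the Dirac masses at the columns of $A$ [EKS12, GGP24].

Any compactly supported $H$ can be approximated in this way. Partition its support into small boxes $Q$, and use one column $(\int_Qy^\alpha\mathrm dH)^{1/\alpha}$ for each box. As the mesh tends to zero, the stdf, the values $\rho_\ell(L)$ and the angular distribution all converge. Our examples are compactly supported, so the lower bounds below also hold when both stdfs come from one-layer generators.

### 2.4 New stability results for the stdf

We begin with the whole angular distribution.

**Theorem 2.3.** *For all $d\ge3$ and $\varepsilon\in(0,1/e]$, with absolute constants,*

$$\sup_{\Delta(\ell,\ell')\le\varepsilon}\mathcal W(\Pi_\ell,\Pi_{\ell'})\asymp\big(\varepsilon\log(1/\varepsilon)\big)^{1/d},$$

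*where the supremum is over pairs of $d$-variate stdfs.*

See Section B.1 for the proof. A small angular error can therefore be certified only if $\varepsilon$ is exponentially small in $d$.

From now on, $\alpha>1$. Many losses depend on $X$ only through a few aggregates $WX$, such as the totals of $m$ business lines. For a loss $L$ on $[0,\infty)^m$, set

$$\omega_L(\varepsilon)=\sup\big|\rho_\ell(L\circ W)-\rho_{\ell'}(L\circ W)\big| .$$

The supremum is over **all dimensions $d$**, all non-negative $m\times d$ matrices $W$ whose entries sum to at most 1, and all $d$-variate stdfs with $\Delta(\ell,\ell')\le\varepsilon$.

**Definition 2.4.** A function $F$ on $[0,\infty)^m$ is *sectorial* if it is Hölder continuous on $[0,1]^m$ and, for some $\delta>0$, its restriction to $(0,\infty)^m$ has a holomorphic extension to $\Sigma_\delta^m$ that is bounded on bounded sets.

**Theorem 2.5.** *Let $\alpha>1$ and let $L$ be a loss on $[0,\infty)^m$.*

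1. *$\omega_L(\varepsilon)\to0$ as $\varepsilon\to0$.*
2. *$\omega_L(\varepsilon)=O(\varepsilon^a)$ for some $a>0$ if and only if $L^\alpha$ is sectorial.*

See Section B.3 for the proof. The mechanism is that the stdf controls the Laplace transform of the aggregates with no dependence on $d$. Mixtures of independent Bernoulli variables show that, in high dimension, it controls essentially nothing more.

Our last result gives the exact rates for linear portfolios.

**Theorem 2.6.** *Let $\alpha>1$. For all $d\ge2$ and $\varepsilon\in(0,1/e]$, with constants depending only on $\alpha$,*

$$\sup_{\Delta(\ell,\ell')\le\varepsilon}\ \sup_{w\ge0,\ \|w\|_1=1}|\rho_\ell(w)-\rho_{\ell'}(w)|\asymp\varepsilon^{1/\alpha},\tag{2.2}$$

$$\sup_{\Delta(\ell,\ell')\le\varepsilon}\ \sup_{w\in\mathbb R^d,\ \|w\|_1=1}|\rho_\ell(w)-\rho_{\ell'}(w)|\asymp\frac{\varepsilon^{1/(d+\alpha-2)}}{\min\{d,\log(1/\varepsilon)\}},\tag{2.3}$$

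*where the outer suprema are over pairs of $d$-variate stdfs. The lower bound in (2.3) needs at most one short position.*

See Section B.4 for the proof. The two rates agree when $d=2$. Each additional component then lowers the exponent in (2.3), until the error saturates at $1/\log(1/\varepsilon)$ for $d\ge\log(1/\varepsilon)$.

## 3 Illustrations

**Nearly identical stdfs with disjoint scenarios.** Let $\Gamma$ be uniform on the vectors of $\{0,2\}^d$ with an even number of non-zero entries, and let $\Gamma'$ be uniform on those with an odd number. They have the same margins of order $d-1$, and $|\ell(x)-\ell'(x)|=2^{2-d}\min_ix_i$. Yet $\mathcal W(\Pi_\ell,\Pi_{\ell'})=1$. For $d=50$, the largest simulated dimension in [GGP24], the stdf error is below $4\cdot10^{-15}$.

**Aggregation rules.** The following losses have a sectorial $\alpha$-th power, so Theorem 2.5 gives them a dimension-free power rate:

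- $(\sum_jz_j^b)^{1/b}$, for $0<b<\infty$;
- weighted geometric means;
- square-root formulas $(\sum_{j,k}c_{jk}z_jz_k)^{1/2}$, with $c_{jk}\ge0$.

In contrast, no such rate holds for the netted loss $(z_1-z_2)_+$, for $\min(z_1,z_2)$, or for $\max(z_1,z_2)$, although the last one is convex and monotone.

**Diversification.** For $w\ge0$ with $\|w\|_1=1$, one has $\rho_\ell(w)\ge\|w\|_\alpha\ge d^{1/\alpha-1}$. By (2.2), the *relative* error on the asymptotic Value-at-Risk is at most $C(\varepsilon d^{\alpha-1})^{1/\alpha}$. Conversely, take $\ell=\|\cdot\|_1$, $\ell'=(1-\varepsilon)\|\cdot\|_1+\varepsilon\|\cdot\|_\infty$ and equal weights. Then $\Delta_1\le\varepsilon$ and $(\rho_{\ell'}/\rho_\ell)^\alpha=1-\varepsilon+\varepsilon d^{\alpha-1}$. So, as $d\to\infty$, the bound $\Delta_1\le\varepsilon$ certifies all long-only portfolios in relative error exactly when $\varepsilon d^{\alpha-1}\to0$.

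## 4 Conclusion

For non-negative risks with a common tail exponent $\alpha>1$, a small stdf error is a meaningful guarantee for sums of losses in any dimension. It is only a logarithmic guarantee for hedged positions in high dimension, and it says little about the full angular distribution. When netting matters, a generator should be validated on the netted losses themselves.

These are limitations of the criterion, and a particular model may do better. For example, the network constructed in the proof of [GGP24] quantizes the angular distribution directly. Our results are worst-case statements about limiting tails. Finite probability levels, unequal tail exponents and the modulus at a fixed target are not treated.

## A Theoretical background

### A.1 Exponent measures

Let $H$ represent $\ell$. The exponent measure $\nu$ on $[0,\infty)^d\setminus\{0\}$ is defined by $\nu(\varphi)=\iint_0^\infty\varphi(ty)\,\alpha t^{-\alpha-1}\mathrm dt\,H(\mathrm dy)$, for $\varphi$ vanishing at 0 [HF06, Chapter 6]. It satisfies

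$$\nu(y\not\le u)=\ell(u^{-\alpha}),\qquad u\in(0,\infty)^d.\tag{A.1}$$

Let $F$ be $\beta$-homogeneous, let $G\ge0$ be 1-homogeneous, and let $\chi(0)=0$. The substitution $s=tG(y)$ gives, whenever the integrals converge,

$$\nu\big(F\,\chi(G)\big)=\int_{\{G>0\}}F\,G^{\alpha-\beta}\,\mathrm dH\ \int_0^\infty\chi(s)\,\alpha s^{\beta-\alpha-1}\,\mathrm ds.\tag{A.2}$$

To pass between $\rho$ and $\rho^\alpha$, we use that for $a,b\ge0$, $r=\max(a,b)$ and $\alpha\ge1$,

$$|a-b|^\alpha\le r^{\alpha-1}|a-b|\le|a^\alpha-b^\alpha|\le\alpha r^{\alpha-1}|a-b|.\tag{A.3}$$

### A.2 Approximation theory

Let $E_n(F)$ be the error of best uniform approximation of $F$ on the unit simplex of $\mathbb R^m$ by polynomials of degree at most $n$. We use the following classical facts [DL93, Boa54].

- **(F1)** (Jackson.) For $F(z)=(z_1-z_2)_+^\alpha$, one has $E_n(F)\le Cn^{-\alpha}$.
- **(F2)** (Bernstein, Markov.) There is $C=C(m)$ with the following property. A polynomial of degree $n$ bounded by 1 on the simplex is $C^n$-Lipschitz there, and is bounded by $C^n$ on $\{z\in\mathbb C^m:\sum_jz_j=1,\ \|z\|_1\le2\}$.
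- **(F3)** (Bernstein.) If $f\in L^1(\mathbb R)$ has Fourier transform supported in $[-1,1]$, then $\|f'\|_{L^1}\le\|f\|_{L^1}$.

We fix a probability density $K$ in the Schwartz class whose Fourier transform is supported in $[-1/2,1/2]$. One may take a multiple of $|\hat g|^2$, with $g$ smooth and supported in $[-1/4,1/4]$.

We also need a form of the two-constants theorem.

**Lemma A.1.** *Let $D=\{z\in\mathbb C:|1-z|\le1\}$, $0<A\le B$ and $\delta<1/2$. Let $Q$ be a polynomial with $|Q|\le A$ on $[0,1]^m$ and $|Q|\le B$ on $D^m$. Then $|Q(z)|\le B(A/B)^{(1-2\delta)^m}$ for all $z\in\Sigma_\delta^m$ with $\|z\|_\infty\le1/2$.*

*Proof.* Let $m=1$. The domain $\{|z|<1,\ 0<\arg z<\pi/3\}$ is contained in $D$. On it, consider

$$u(z)=\frac3\pi\arg z+\frac2\pi\arg\frac{1+z^3}{1-z^3}.$$

This function is harmonic, bounded and non-negative. Its boundary values are at least 1 outside $[0,1]$. The maximum principle gives $\log|Q|\le\log A+u\log(B/A)$. Moreover $u(z)\le2\arg z$ when $|z|\le1/2$. The lower half-plane is symmetric. For general $m$, apply this bound to one variable at a time. □

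## B Proofs of claims

In the proofs of upper bounds we assume $\Delta_1(\ell,\ell')\le\varepsilon\le1$. Primes refer to $\ell'$, and $\sigma(\varphi)=\nu(\varphi)-\nu'(\varphi)$. By (A.1),

$$|\sigma(y\not\le u)|\le\varepsilon\sum_{i\in[d]}u_i^{-\alpha}.\tag{B.1}$$

### B.1 Proof of Theorem 2.3

In this section $\alpha=1$ and all constants are absolute. Set $a=(\varepsilon\log(1/\varepsilon))^{1/d}$, so that $\varepsilon\le a\le\varepsilon^{1/(2d)}$.

**Upper bound.** By Kantorovich duality, it suffices to consider a 1-Lipschitz function $f$ with $|f|\le1$. Fix a non-zero Lipschitz function $\chi\ge0$ supported in $[1,3]$, and set

$$\varphi(y)=f(y/\|y\|_\infty)\,\chi(\|y\|_\infty).$$

Then $\varphi$ is $C$-Lipschitz for the sup-norm. By (A.2), $\nu(\varphi)=C_0\theta\,\Pi_\ell(f)$ with $C_0>0$.

For $h\in(0,1]$, let $\bar y=h(\lceil y/h\rceil-\mathbf 1)_+$. Since $\bar y\le y$ and $\|y-\bar y\|_\infty\le h$,

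$$\nu(|\varphi(y)-\varphi(\bar y)|)\le Ch\,\nu(\|y\|_\infty\ge1)=Ch\theta .$$

For $k\in\{0,1,\dots\}^d$, define $q_k=\sum_{b\in\{0,1\}^d}(-1)^{\|b\|_1}\varphi(h(k+b))$. Then $|q_k|\le C2^dh$, and $q_k=0$ unless $\|k\|_\infty\le3/h$. Telescoping gives $\varphi(hj)=\sum_{k\ge j}q_k$. As $\varphi(0)=0$, it follows that

$$\varphi(\bar y)=-\sum_kq_k\,1_{\{y\not\le h(k+\mathbf 1)\}}.$$

By (B.1),

$$|\sigma(\varphi(\bar y))|\le\varepsilon\sum_k|q_k|\sum_{i\in[d]}\frac1{h(k_i+1)}\le C\varepsilon\,2^dd\,(4/h)^{d-1}\big(1+\log(4/h)\big).$$

We may assume $\theta\ge\theta'\ge1$. Using $|\theta-\theta'|\le d\varepsilon$ and dividing by $\theta$, we get, for some $C_1\ge1$,

$$\mathcal W(\Pi_\ell,\Pi_{\ell'})\le Ch+\varepsilon h\,(C_1/h)^d\log(e/h).$$

If $C_1a\le1$, take $h=C_1a$. The last term is then at most $2h$. Otherwise $\mathcal W\le1\le C_1a$.

**Lower bound.** Let $h=2^{-n}$ be the largest power of 2 not exceeding $a/16$. Then $n\ge4$ and $n\ge\log(1/\varepsilon)/(2d)$. Take independent random variables as follows.

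- Choose $j$ uniformly in $[n-2]$, and then $Y_1$ uniformly in $h\{2^j,\dots,2^{j+1}-1\}$.
- For $2\le i\le d-1$, let $Y_i$ be uniform on $h\mathbb Z\cap[1/4,1/2)$.
- Let $Y_d$ be uniform on $\{1,1+h\}$.

Each $Y_i/h$ is even with probability $1/2$. Let $\mu_+$ and $\mu_-$ be the laws of $Y$ given that $\sum_iY_i/h$ is even and odd, respectively. They have the same univariate margins.

Set $F_i(t)=\mathbb E[(-1)^{Y_i/h};Y_i\le t]$. The distribution function of $\mu_+-\mu_-$ is $2\prod_iF_i$. Since signs alternate,

$$|F_1(t)|\le\frac{2h}{(n-2)t},\qquad|F_i|\le4h\quad(2\le i\le d-1),\qquad F_d=\tfrac12 1_{[1,1+h)}.$$

The measures $H_\pm=\frac12\mu_\pm+\delta_{\mathbf 1-\mathbb E[Y]/2}$ satisfy (2.1). For $x>0$, their stdfs obey

$$|\ell_+(x)-\ell_-(x)|=\Big|\int_0^\infty\prod_iF_i(t/x_i)\,\mathrm dt\Big|\le\frac{hx_d}2\cdot\frac{2hx_1}{(n-2)x_d}\,(4h)^{d-2}\le\frac{(4h)^d}n\,x_1\le\varepsilon x_1 .$$

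Both models have the same $\theta\le2$, and $\|Y\|_\infty=Y_d$. Distinct values of $Y$ give directions $Y/Y_d$ at distance at least $h/5$ from each other. This is clear when their last coordinates agree. Otherwise, one direction has its second coordinate in $h\mathbb Z$. The other has second coordinate $Y_2-hY_2/(1+h)$, where $Y_2/(1+h)\in[1/5,1/2]$.

Now test against the distance to the set of directions charged by $\mu_-$. The common atom cancels, so $\mathcal W(\Pi_{\ell_+},\Pi_{\ell_-})\ge h/20\ge ca$. ■

### B.2 Two auxiliary lemmas

From here on, $\alpha>1$ and $p=\lceil\alpha\rceil+2$. For $\lambda>0$, write $y^{[\lambda]}=(y-\lambda\mathbf 1)_+$. This truncation removes the singularity of (B.1) at small thresholds.

**Lemma B.1.** *Let $g\in(0,\infty)^d$ with $\|g\|_1\le1$. Let $q$ be integrable on $[0,\infty)^d$, and set*

$$\varphi(v)=\int1_{\{v\not\le u\}}\,q(u)\,\mathrm du,\qquad V=\max_{j\in[d]}\,\sup_{u_j\ge0}\int|q(u)|\prod_{i\ne j}\mathrm du_i .$$

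*Then $|\sigma(\varphi(g\,y^{[\lambda]}))|\le\varepsilon\lambda^{1-\alpha}V/(\alpha-1)$.*

*Proof.* One has $g\,y^{[\lambda]}\not\le u$ if and only if $y\not\le\lambda\mathbf 1+u/g$. Fubini's theorem applies because $\nu$ and $\nu'$ are finite on $\{y\not\le\lambda\mathbf 1\}$. By (B.1), the quantity to be bounded is at most

$$\varepsilon\sum_j\int|q(u)|\,(\lambda+u_j/g_j)^{-\alpha}\,\mathrm du\le\varepsilon V\sum_j\frac{g_j\lambda^{1-\alpha}}{\alpha-1}.\qquad\square$$

The lemma covers two cases.

- If $\varphi(v)=1-e^{-t\cdot v}$ with $t>0$, then $q(u)=\prod_it_ie^{-t_iu_i}$ and $V=\|t\|_\infty$. This bound does not involve $d$. It extends to $t\ge0$ by dominated convergence.
- If $\varphi$ is smooth, vanishes at 0, and decays exponentially together with its derivatives, then $q=(-1)^{d+1}\partial_1\cdots\partial_d\varphi$.

Let $W\ge0$ be an $m\times d$ matrix whose entries sum to at most 1. Let $g$ be its vector of column sums, and let $G(y)=g\cdot y=\|Wy\|_1$.

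**Lemma B.2.** *For $t\in[0,\infty)^m$, set $\Phi_t(z)=(1-e^{-\|z\|_1})^pe^{-t\cdot z}$. Let $r=\max(\rho_\ell(g),\rho_{\ell'}(g))\le1$. Then*

$$|\sigma(\Phi_t(Wy))|\le C(1+\|t\|_\infty)\,r^{\alpha-1}\varepsilon^{1/\alpha},$$

*where $C$ depends only on $\alpha$.*

*Proof.* We may assume $W\ne0$, so that $r>0$, and discard the coordinates with $g_i=0$. The binomial formula gives

$$\Phi_t(z)=-\sum_{k=0}^p(-1)^k\binom pk\big(1-e^{-(t+k\mathbf 1)\cdot z}\big).$$

Since $W^\top(t+k\mathbf 1)\le(\|t\|_\infty+p)g$, Lemma B.1 yields

$$|\sigma(\Phi_t(Wy^{[\lambda]}))|\le C(1+\|t\|_\infty)\,\varepsilon\lambda^{1-\alpha}.$$

Next, $Wy^{[\lambda]}\le Wy$ and $\|Wy-Wy^{[\lambda]}\|_1\le\lambda$. On the segment joining these two points, $|\partial_j\Phi_t|\le(p+\|t\|_\infty)\min(1,G(y))^{p-1}$. Since $p-1>\alpha$, (A.2) gives $\nu(\min(1,G)^{p-1})\le Cr^\alpha$, and likewise for $\nu'$. Hence

$$|\sigma(\Phi_t(Wy))|\le C(1+\|t\|_\infty)\big(\varepsilon\lambda^{1-\alpha}+\lambda r^\alpha\big).$$

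Take $\lambda=\varepsilon^{1/\alpha}/r$. □

### B.3 Proof of Theorem 2.5

Sufficiency follows from a quantitative statement, which will be used again in Section B.4.

**Proposition B.3.** *Let $\gamma,\delta\in(0,1]$, and let $F:[0,\infty)^m\to\mathbb R$ be $\alpha$-homogeneous. Assume that $F$ is $\gamma$-Hölder with constant $M$ on $[0,1]^m$, and that it extends holomorphically to $\Sigma_\delta^m$ with $|F(z)|\le M\|z\|_1^\alpha$. Then*

$$\Big|\int F(Wy)\,(H-H')(\mathrm dy)\Big|\le CM\varepsilon^a,$$

*where $C,a>0$ depend only on $\alpha,m,\gamma,\delta$.*

*Proof.* Let $\mu$ be the image under $W$ of the signed measure $(1-e^{-G})^p(\nu-\nu')$. By (A.2), its total variation is at most $C$. By Lemma B.2,

$$|\mu(e^{-t\cdot z})|\le C(1+\|t\|_\infty)\,\varepsilon^{1/\alpha},\qquad t\ge0.\tag{B.2}$$

Set $\Psi(z)=F(z)e^{-\sum_jz_j}$. By (A.2), $\mu(\Psi)$ is a fixed positive multiple of the integral to be bounded. For $b\in(0,1]$, homogeneity and the Hölder condition give

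$$\sup_{z\ge0}|\Psi(z+b\mathbf 1)-\Psi(z)|\le CMb^\gamma.\tag{B.3}$$

The function $\psi(u)=\Psi(e^u)e^{\sum_ju_j}$ is holomorphic for $\|\operatorname{Im}u\|_\infty<\delta$. There it is bounded by $CM\prod_j\exp(\operatorname{Re}u_j-ce^{\operatorname{Re}u_j})$. Shifting each contour by $\pm\mathrm i\delta/2$ shows that $\hat\psi(\xi)=\int_{\mathbb R^m}\psi(u)e^{\mathrm i\xi\cdot u}\mathrm du$ satisfies $|\hat\psi(\xi)|\le CMe^{-\delta\|\xi\|_1/2}$. By Fourier inversion,

$$\mu(\Psi(\cdot+b\mathbf 1))=\frac1{(2\pi)^m}\int\hat\psi(\xi)I(\xi)\,\mathrm d\xi,\qquad I(\xi)=\int\prod_j(z_j+b)^{-1-\mathrm i\xi_j}\mu(\mathrm dz).$$

We bound $I$ in two ways. First, $|I(\xi)|\le Cb^{-m}$. Second, Euler's Gamma function satisfies

$$x^{-1-\mathrm is}=\frac1{\Gamma(1+\mathrm is)}\int_0^\infty t^{\mathrm is}e^{-tx}\mathrm dt,\qquad|\Gamma(1+\mathrm is)|^2=\frac{\pi s}{\sinh\pi s}\ge e^{-\pi|s|}.$$

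Together with (B.2), this gives $|I(\xi)|\le Cb^{-m-1}\varepsilon^{1/\alpha}e^{\pi\|\xi\|_1/2}$.

Take the geometric mean of the two bounds, with weight $\beta=\delta/(2\pi)$ on the second:

$$|I(\xi)|\le Cb^{-m-1}\varepsilon^{\beta/\alpha}e^{\delta\|\xi\|_1/4}.$$

This is integrable against $|\hat\psi|$. With (B.3), we obtain $|\mu(\Psi)|\le CM(b^\gamma+b^{-m-1}\varepsilon^{\beta/\alpha})$. Choose $b^{m+1+\gamma}=\varepsilon^{\beta/\alpha}$. □

**Corollary B.4.** *There are $C,a>0$, depending only on $\alpha$ and $m$, such that the following holds. For every continuous $\alpha$-homogeneous $F$ bounded by 1 on the simplex, and every $n\ge1$,*

$$\Big|\int F(Wy)\,(H-H')(\mathrm dy)\Big|\le2E_n(F)+C^n\varepsilon^a.$$

*Proof.* Let $P$ be a best approximation of degree at most $n$, and set $F_n(z)=(\sum_jz_j)^\alpha P(z/\sum_jz_j)$. Since $\int G^\alpha\mathrm dH\le1$, replacing $F$ by $F_n$ changes each of the two integrals by at most $E_n(F)$. On $\Sigma_1^m$, one has $\operatorname{Re}\sum_jz_j\ge\|z\|_1/2$. By (F2), Proposition B.3 applies to $F_n$ with $\gamma=\delta=1$ and $M=C^n$. □

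By (A.3), Corollary B.4 and the Weierstrass theorem prove part 1. Proposition B.3 proves the "if" statement of part 2.

We turn to the converse. Set $F=L^\alpha$ and assume $\omega_L(\varepsilon)\le C\varepsilon^a$, with $0<a\le1$. Constants may now depend on $L$. By (A.3),

$$\Big|\int F(Wy)\,(H-H')(\mathrm dy)\Big|\le C\,\Delta_\infty(\ell,\ell')^a\tag{B.4}$$

in every dimension and for every admissible $W$.

**Step 1: Hölder continuity.** Take $d=m$ and $W=\mathrm{Id}/m$. For $z\in[0,1]^m$, the measure $H_z=\delta_z+\sum_j(1-z_j^\alpha)\delta_{e_j}$ satisfies (2.1). The stdfs of $H_z$ and $H_{z'}$ satisfy $\Delta_\infty\le(m+1)\alpha\|z-z'\|_\infty$. Moreover,

$$m^\alpha\int F(Wy)\,H_z(\mathrm dy)=F(z)+\sum_j(1-z_j^\alpha)F(e_j).$$

So (B.4) shows that $F$ is $a$-Hölder on $[0,1]^m$.

**Step 2: Bernoulli mixtures.** For $k\in\{0,1,\dots\}^m$, set $\phi_k(z)=1-\prod_j(1-z_j)^{k_j}$. Note that $\phi_{e_j}(z)=z_j$. Let $\varepsilon\le1$. We claim that every signed measure $\tau$ on $[0,1]^m$ satisfies

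$$\|\tau\|_{\mathrm{TV}}\le1\ \text{ and }\ \sup_k|\tau(\phi_k)|\le\varepsilon\quad\Longrightarrow\quad|\tau(F)|\le C\varepsilon^a.\tag{B.5}$$

Write $\tau=\tau_+-\tau_-$ for the Jordan decomposition. Divide $d=mn$ coordinates into $m$ blocks of size $n$, and let $b_j$ be the indicator vector of block $j$. Let $\mathrm B_z$ be the law of independent Bernoulli coordinates, with parameter $z_j$ in block $j$. The measures

$$H_\pm=\int\mathrm B_z\,\tau_\pm(\mathrm dz)+\sum_j\big(1-\tau_\pm(z_j)\big)\delta_{b_j}$$

satisfy (2.1). If $k_j(t)$ counts the indices $i$ of block $j$ with $x_i>t$, then

$$\int\max_i(x_iy_i^\alpha)\,\mathrm B_z(\mathrm dy)=\int_0^{\|x\|_\infty}\phi_{k(t)}(z)\,\mathrm dt .$$

Hence $\Delta_\infty(\ell_+,\ell_-)\le(m+1)\varepsilon$ for every $n$.

Take $(Wy)_j=b_j\cdot y/(mn)$. By the law of large numbers, as $n\to\infty$,

$$m^\alpha\int F(Wy)\,(H_+-H_-)(\mathrm dy)\longrightarrow\tau(F)-\sum_j\tau(z_j)F(e_j).$$

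Now (B.4) gives (B.5).

**Step 3: Holomorphic extension.** In $C([0,1]^m)$, consider the symmetric convex set of finite sums $f+\sum_kc_k\phi_k$ with $\|f\|_\infty+\varepsilon\sum_k|c_k|\le1$. Its polar consists of the measures satisfying the hypothesis of (B.5). By the bipolar theorem, $F$ belongs to $C\varepsilon^a$ times its closure.

Take $\varepsilon=2^{-n}$, and note that $|\phi_k|\le2$ on $D^m$. We obtain polynomials $P_n$ such that

$$|F-P_n|\le C2^{-an}\ \text{ on }[0,1]^m,\qquad|P_n|\le C2^n\ \text{ on }D^m.$$

Choose $\delta\in(0,1/2)$ with $(1+a)(1-2\delta)^m>1$. By Lemma A.1, the series $\sum_n(P_{n+1}-P_n)$ converges uniformly on $\{z\in\Sigma_\delta^m:\|z\|_\infty<1/2\}$. So $F$ has a bounded holomorphic extension to this domain. By the identity theorem, the extension satisfies $F(tz)=t^\alpha F(z)$ for $t\in(0,1)$. It therefore extends by homogeneity to $\Sigma_\delta^m$, where it is bounded on bounded sets. ■

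### B.4 Proof of Theorem 2.6

Constants depend only on $\alpha$. Write $\rho=\rho_\ell(w)$, $\rho'=\rho_{\ell'}(w)$ and $r=\max(\rho,\rho')$.

An example in dimension $k$ extends to any $d>k$. It suffices to duplicate a coordinate and give zero weight to the copies, which leaves $\Delta_\infty$ unchanged.

#### B.4.1 Long-only portfolios

Apply Lemma B.2 with $m=1$, $W=w^\top$ and $t=0$. By (A.2), $\nu(\Phi_0(w\cdot y))=C_0\rho^\alpha$ with $C_0>0$. Hence $|\rho^\alpha-\rho'^\alpha|\le Cr^{\alpha-1}\varepsilon^{1/\alpha}$, and (A.3) gives the upper bound in (2.2).

For the lower bound, set $b=\varepsilon^{1/\alpha}$ and $w=(1/2,1/2)$, and take

$$H=\delta_{e_1}+\delta_{e_2},\qquad H'=\delta_{(1,b)}+(1-\varepsilon)\delta_{e_2}.$$

Then $|\ell(x)-\ell'(x)|=\min(x_1,\varepsilon x_2)$, whereas

$$2^\alpha(\rho'^\alpha-\rho^\alpha)=(1+b)^\alpha-1-b^\alpha\ge(\alpha-1)b.$$

Since $r\le1$, (A.3) gives $\rho'-\rho\ge cb$.

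#### B.4.2 Upper bound in (2.3)

By continuity in $w$, we may assume that no weight vanishes. Set $g=|w|$, $s=\operatorname{sign}(w)$, $S=w\cdot y$ and $G=g\cdot y$. The vector $v=g\,y^{[\lambda]}$ satisfies

$$|s\cdot v-S|\le\lambda,\qquad G-\lambda\le\|v\|_1\le G.\tag{B.6}$$

Put $\kappa=\varepsilon^{1/(d+\alpha-2)}$.

**Step 1: A bound for all $d$.** Apply Corollary B.4 to $F(z)=(z_1-z_2)_+^\alpha$, with the rows of $W$ equal to $w_+$ and $(-w)_+$. By (F1), $|\rho^\alpha-\rho'^\alpha|\le Cn^{-\alpha}+C^n\varepsilon^a$. Choose $n=\lceil c\log(1/\varepsilon)\rceil$ with $c$ small. Then (A.3) yields

$$|\rho-\rho'|\le C/\log(1/\varepsilon).\tag{B.7}$$

**Step 2: The case $2\le d<p$.** Here $d$ is bounded in terms of $\alpha$, so it suffices to prove $|\rho-\rho'|\le C\kappa$. We may assume $r\ge2\kappa$. Set $\lambda=\kappa/r\le1/2$.

Fix a smooth non-decreasing $\psi$ equal to 0 on $(-\infty,1]$ and to 1 on $[2,\infty)$. Set

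$$\varphi(v)=\psi(s\cdot v)\,e^{-\kappa\|v\|_1}.$$

By (B.6), $|\varphi(g\,y^{[\lambda]})-\psi(S)|\le(C\lambda+\kappa G)1_{\{S>1/2\}}$. By (A.2) and Hölder's inequality, the $\nu$-integral of this bound is at most

$$C\lambda\rho^\alpha+C\kappa\int G\,S_+^{\alpha-1}\mathrm dH\le C\kappa r^{\alpha-1}.$$

The same holds for $\nu'$. Also, $\nu(\psi(S))=C_0\rho^\alpha$ with $C_0>0$.

To estimate $V$ in Lemma B.1, note that

$$|\partial_1\cdots\partial_d\varphi(v)|\le Ce^{-\kappa\|v\|_1}\Big(\kappa^d+\sum_{k=1}^d|\psi^{(k)}(s\cdot v)|\Big).$$

Fix one variable. Integrating in a second one costs a constant, and each of the other $d-2$ costs $1/\kappa$. So $V\le C\kappa^{2-d}$, and

$$|\sigma(\varphi(g\,y^{[\lambda]}))|\le C\varepsilon\lambda^{1-\alpha}\kappa^{2-d}=C\kappa r^{\alpha-1}.$$

Thus $|\rho^\alpha-\rho'^\alpha|\le C\kappa r^{\alpha-1}$, and (A.3) concludes this case.

**Step 3: The case $d\ge p$.** We show that, for some $C_1\ge1$ and all $\eta\in(0,1/d]$,

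$$|\rho^\alpha-\rho'^\alpha|\le C\eta\,(r^{\alpha-1}+\eta^{\alpha-1})+\varepsilon\eta^\alpha\Big(\frac{C_1}{d\eta}\Big)^{d+\alpha-2}.\tag{B.8}$$

*The test function.* Fix a smooth probability density supported in $[1,3]$ and bounded by 1. Let $\chi$ be its convolution with $d$ uniform densities on $[0,1/d]$, as in [Hör90, Chapter 1]. Then $\chi$ is a probability density supported in $[1,4]$, with $\|\chi'\|_\infty\le C$ and $\|\chi^{(k)}\|_\infty\le(2d)^k$ for $0\le k\le d$. Set $\lambda=\eta$ and

$$f_\eta(t)=\int K(u)(t-\eta u)_+^\alpha\,\mathrm du,\qquad\varphi(v)=f_\eta(s\cdot v)\,\chi(\|v\|_1).$$

*Approximation error.* By (A.2), $\nu(S_+^\alpha\chi(G))=C_0\rho^\alpha$, where $C_0=\alpha\int\chi(t)\,\mathrm dt/t\in[\alpha/4,\alpha]$. Combine (B.6) with the inequality $|(S+b)_+^\alpha-S_+^\alpha|\le C|b|(S_+^{\alpha-1}+|b|^{\alpha-1})$. This gives

$$|\varphi(g\,y^{[\eta]})-S_+^\alpha\chi(G)|\le C\eta\,(S_+^{\alpha-1}+\eta^{\alpha-1})\,1_{\{1\le G\le5\}}.$$

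Now $\nu(G\ge1)\le1$ and $\nu(S_+^\alpha1_{\{1\le G\le5\}})=\alpha\rho^\alpha\log5$. By Hölder's inequality, the integral of this error under $\nu$ or $\nu'$ is bounded by the first term of (B.8).

*Derivatives of $f_\eta$.* Split $t_+^\alpha$ into a compactly supported function and a smooth function whose $k$-th derivative is $O((1+|t|)^{\alpha-k})$. Since $K$ is a Schwartz function, $|f_1^{(k)}(t)|\le C(1+|t|)^{\alpha-k}$ for $k\le p$. In particular, $f_1^{(p)}$ is integrable, and (F3) gives $\|f_1^{(k)}\|_{L^1}\le C$ for all $k\ge p$. Using $f_\eta(t)=\eta^\alpha f_1(t/\eta)$, we get

$$\int_{-4}^4|f_\eta^{(k)}|\le C\eta^{\alpha+1-\max(k,p)},\qquad k\ge0.$$

Because $p\le d\le1/\eta$, it follows that

$$d^{\,d-k}\int_{-4}^4|f_\eta^{(k)}|\le Cd^{\,p}\eta^{\alpha+1-d},\qquad0\le k\le d.$$

*The variation.* By Leibniz's rule,

$$|\partial_1\cdots\partial_d\varphi(v)|\le1_{\{\|v\|_1\le4\}}\sum_{k=0}^d\binom dk(2d)^{d-k}|f_\eta^{(k)}(s\cdot v)|.$$

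Fix one variable and integrate in a second one. The other $d-2$ variables range over a simplex of volume at most $4^{d-2}/(d-2)!$. Hence $V\le C^dd^{-d}\eta^{\alpha+1-d}$. Lemma B.1 gives

$$|\sigma(\varphi(g\,y^{[\eta]}))|\le\varepsilon\,C^dd^{-d}\eta^{2-d}.$$

For a suitable $C_1$, this proves (B.8).

*Conclusion.* If $C_1\kappa>1$, the upper bound in (2.3) follows from (B.7). Otherwise, take $\eta=C_1\kappa/d$. The last term of (B.8) then equals $\eta^\alpha$. If $r\le\eta$, then $|\rho-\rho'|\le\eta$. If $r>\eta$, (A.3) gives $|\rho-\rho'|\le C\eta$. In both cases $|\rho-\rho'|\le C\kappa/d$, as required.

#### B.4.3 Lower bound in (2.3)

It suffices to produce, for each $k\ge2$, a $k$-variate example with

$$\Delta_\infty\le\varepsilon,\qquad|\rho-\rho'|\ge c\,\varepsilon^{1/(k+\alpha-2)}/k.\tag{B.9}$$

Indeed, one then takes $k=\min\{d,\max(2,\lceil\log(1/\varepsilon)\rceil)\}$, and notes that $\varepsilon^{1/(k+\alpha-2)}\ge e^{-2}$ when $k\ge\log(1/\varepsilon)$. The case $k=2$ was treated in Section B.4.1.

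Let $k\ge3$, $n=k-2$ and $\eta=c_0\varepsilon^{1/(k+\alpha-2)}/k$, where $c_0\le1/4$ will be chosen small. The example holds a basket, hedges it with a proxy, and adds a small component correlated with the hedging error.

**Choice of a shift.** Set $J(t)=K(t)\cos t$ and $\Lambda(b)=\int J(t)(t+b)_+^\alpha\,\mathrm dt$. There exists $b$ with $\Lambda(b+1)\ne\Lambda(b)$.

If not, $\Lambda$ would vanish identically, since it tends to 0 at $-\infty$. Integrating $\Lambda(b-u)$ against $u^{p-\alpha-1}$ over $u>0$ would give $\int J(t)(t+b)_+^p\,\mathrm dt=0$ for all $b$. Differentiating $p+1$ times would give $J=0$, which is false. We fix such a $b$, depending only on $\alpha$.

**Construction.** Let $U_1,\dots,U_n$ be uniform on $[1,2]$ and let $T$ have density $K$, all independent. Given these, let $B_\pm$ be Bernoulli with parameter $(1\pm\cos T)/2$. Define

$$R=\frac1n\sum_iU_i-\eta(T+b),\qquad E=\{0\le R\le3\},\qquad Y_\pm=\frac16\Big(U_1,\dots,U_n,\frac R3,\eta B_\pm\Big).$$

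On $E$, the coordinates of $Y_\pm$ lie in $[0,1/3]$. Set

$$H_\pm=\mathbb P(Y_\pm\in\cdot\,;E)+\delta_{y_\pm},\qquad y_\pm=\big(\mathbf 1-\mathbb E[Y_\pm^\alpha;E]\big)^{1/\alpha}\in[2/3,1]^k.$$

These measures satisfy (2.1).

**The stdfs are close.** One can write $J(t)=\int e^{\mathrm it\xi}j(\xi)\,\mathrm d\xi$, where $j$ is supported in $\{1/2\le|\xi|\le3/2\}$ and $\|j\|_{L^1}\le1/(2\pi)$. For every box $Q\subset[1,2]^n\times[0,3]$,

$$\mathbb E[\cos T;(U,R)\in Q]=\frac1\eta\int_QJ\Big(\frac{n^{-1}\sum_iu_i-v}\eta-b\Big)\,\mathrm du\,\mathrm dv.$$

For each frequency $\xi$, the integral over $Q$ factorizes. Each $u_i$ contributes at most $4n\eta$ in modulus, and $v$ contributes at most $4\eta$. Therefore

$$\big|\mathbb E[\cos T;(U,R)\in Q]\big|\le(4n\eta)^n.\tag{B.10}$$

Fix $x\ge0$ and let $M=\max_{i<k}x_iY_{\pm,i}^\alpha$, which does not depend on the sign. The first parts of $H_\pm$ contribute to $\ell_+(x)-\ell_-(x)$ the amount

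$$\mathbb E\big[\cos T\,\big(x_k(\eta/6)^\alpha-M\big)_+;E\big]=\int_0^{x_k(\eta/6)^\alpha}\mathbb E[\cos T;E\cap\{M\le t\}]\,\mathrm dt.$$

The event on the right is a box in $(U,R)$, so (B.10) applies. The vectors $y_\pm^\alpha$ differ only in their last coordinate, and by $(\eta/6)^\alpha|\mathbb E[\cos T;E]|$, to which (B.10) also applies. Hence

$$\Delta_\infty(\ell_+,\ell_-)\le2(\eta/6)^\alpha(4n\eta)^n\le(4k\eta)^{k+\alpha-2}\le\varepsilon.$$

**The risks are separated.** Take $w=\frac15(1/n,\dots,1/n,-3,1)$, so that $\|w\|_1=1$. Then $w\cdot y_\pm\le0$ and $w\cdot Y_\pm=\eta(T+b+B_\pm)/30$. It follows that $\rho_\pm=\rho_{\ell_\pm}(w)\le C\eta$, and

$$\rho_+^\alpha-\rho_-^\alpha=(\eta/30)^\alpha\,\mathbb E\big[\cos T\,\big((T+b+1)_+^\alpha-(T+b)_+^\alpha\big);E\big].$$

The event $E$ contains $\{|T+b|\le1/\eta\}$. So the expectation tends to $\Lambda(b+1)-\Lambda(b)\ne0$ as $\eta\to0$, uniformly in $n$. For $c_0$ small enough, $|\rho_+^\alpha-\rho_-^\alpha|\ge c\eta^\alpha$. By (A.3), $|\rho_+-\rho_-|\ge c\eta$. This proves (B.9) and completes the proof of Theorem 2.6. ■
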